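# Probing-Free Learning of the Stochastic LQR Controller from a Stabilizing Gain, with Polylogarithmic Dependence on Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for learning the linear-quadratic regulator (LQR) carry polynomial factors in norms and condition numbers of the plant, and these can be exponential in the state dimension. We show that such factors can be replaced by logarithms when performance is measured relative to the control cost. The plant has $n$ states and $m$ inputs, with $d=n+m$. The weights and the Gaussian noise covariance are known and positive definite, and the criterion is the average cost. We are given a bound $\kappa$ on the conditioning, an initial gain of cost $J_0$, and a number $\tau$ such that the initial and the optimal closed loops have spectral radius at most $1-1/\tau$.

We design a deterministic primal-dual algorithm that uses one trajectory and injects no probing noise. With $J^*$ the optimal cost, its regret over $T$ steps is, with high probability,
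$$\tilde O\big(J^*d\sqrt{n\tau T}+J_0d^2n\tau\big),$$
where $\kappa$ enters only polylogarithmically. In a second mode it returns a static gain of cost at most $(1+\epsilon)J^*$ after $\tilde O(d^2n\tau/\epsilon)$ steps. In both modes every stage cost is $\tilde O(J_0)$. For $m\ge2$, $n\tau\ge16$ and polynomially large $T$ or $1/\epsilon$, we prove lower bounds on the regret and on the cost of finding such a gain. They match the leading terms up to logarithms when $m$ is at least a constant fraction of $n$.

## 1 Introduction

The LQR problem with unknown dynamics has become the standard test of what reinforcement learning can guarantee in continuous control [3]. Li et al. [1], building on [2], write the discounted stochastic version as a non-convex program over second-moment matrices and solve it by a primal-dual iteration. Three concerns drive their work: learning consumes much data, probing noise makes the plant oscillate, and modeling errors are amplified in closed loop. Their iteration avoids probing noise by restarting the plant from chosen state-input pairs, and its analysis assumes exact expectations. It does not say how much data is needed, or what the plant pays while the data is collected.

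Finite-time answers for a single trajectory come from the regret literature. Optimistic methods attain regret of order $\sqrt T$ [4], and can be made efficient once an accurate initial estimate is available [5–7]. Certainty equivalence with probing noise attains the same rate [8], with the optimal dimension factor $m\sqrt n$ for well-conditioned plants [9]. Exact asymptotic constants and instance-optimal experiments are studied in [10, 11]. Recent work identifies structured models that admit logarithmic or polylogarithmic regret [12, 13].

Every finite-time bound that we know for this setting depends polynomially on quantities such as the norm of the Riccati solution, the norm of $B$, or the overshoot of a closed loop. The dependence appears in the leading term or in the time before that term applies. These quantities can be exponential in $n$, and Tsiamis et al. [14] prove that the regret itself can be exponential. Logarithmic dependence on the size of the model is obtained in [15], but that work needs resets, a planning oracle, and a cost bound valid for all candidate policies.

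Two questions follow. Must an ill-conditioned plant take long to learn? Can it be learned without probing noise and without resets, while behaving about as well as under the initial gain? We answer both under Assumption 1 below, which supplies an initial gain with time constant $\tau$ and a crude bound $\kappa$ on the conditioning.

1. We give a probing-free primal-dual (PF-PD) algorithm that competes with every gain of time constant $\tau$. If the optimal gain is one of them, the regret is $\tilde O(J^*d\sqrt{n\tau T}+J_0d^2n\tau)$ (Theorem 1). Thus, when $\log\kappa$ is polynomial, exponential regret can come only from the costs $J^*,J_0$ or from the time constant.
2. If the optimal gain has time constant $\tau$, we recover a static gain with relative error $\epsilon$ from $\tilde O(d^2n\tau/\epsilon)$ steps (Theorem 2). The key is a certainty-equivalence bound that contains no norm of the plant (Lemma 4).
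3. For $m\ge2$, $n\tau\ge16$ and polynomially large horizons, we prove lower bounds of the same form with $m$ in place of $d$ (Theorem 3). They hold for all algorithms, including those that use probing noise. In the worst case over plants with $n+m=d$ and $J_0\le2J^*$, the regret is therefore $J^*\sqrt{d^3\tau T}$ up to logarithms.

For well-conditioned plants the dimension factor in [9] is smaller than ours. The improvement here is that one bound holds across all levels of conditioning.

Several ingredients are borrowed. The parametrization by closed-loop responses and its small-gain analysis come from system level synthesis [16, 17], with time-varying responses as in [18]. The relaxation of a confidence set to one quadratic constraint is due to [6]. Optimism over finite-memory policies appears in [19], and mixing with a safe baseline is familiar from safe bandits [20]. Lemma 1 is the classical Bernstein–Walsh argument [21]. Our contribution is to combine these so that every error is a relative error.

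Section 2 states the problem and Section 3 develops the algorithm. Sections 4 and 5 analyze its cost and its output. Section 6 gives the lower bounds, which are proved in Appendix A, and Section 7 concludes.

*Notations:* A prime denotes transposition, $|\cdot|$ the Euclidean or Frobenius norm, $\|\cdot\|$ the spectral norm, and $\rho(\cdot)$ the spectral radius. A matrix sequence $y=(y_j)_{j\ge0}$ is identified with $y(z)=\sum_jy_jz^j$. We put $\|y\|_2^2=\sum_j|y_j|^2$ and $\|y\|_\infty=\sup_{|z|\le1}\|y(z)\|$. The same norms of $y(\theta z)$ are written $\|y\|_{2,\theta}$ and $\|y\|_{\infty,\theta}$. Superscripts $x$ and $u$ select the first $n$ and the last $m$ rows, and $\bar F=[I\ \ F']'$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2 Problem Formulation and Preliminaries

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\quad u_0=0,\tag{1}$$
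where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and the $w_k$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$ known. We replace $x$ by $\Sigma^{-1/2}x$ and so take $\Sigma=I$. Put
$$v_k=[x_k'\ \ u_k']',\qquad \Theta=[A\ \ B],\qquad \Lambda=\mathrm{diag}(Q,R).$$

The stage cost is $v_k'\Lambda v_k$. Since the plant is never reset, we use the long-run average cost in place of the discounted cost of [1]. A stabilizing gain $F$ has response and cost
$$\Phi^F(z)=\bar F\big(I-z(A+BF)\big)^{-1},\qquad J(F)=\|\Lambda^{1/2}\Phi^F\|_2^2 .$$
Other gains have $J(F)=\infty$. For $\tau\ge1$ define
$$\mathcal F_\tau=\{F:\rho(A+BF)\le1-1/\tau\},\qquad J_\tau=\inf_{F\in\mathcal F_\tau}J(F).$$

**Assumption 1.**

1. $\Theta$ is unknown, and $Q\succ0$, $R\succ0$ are known.
2. A number $\tau\ge1$ and a gain $F_0\in\mathcal F_\tau$ are known. We write $J_0=J(F_0)$.
3. A number $\kappa\ge\max\{\|\Theta\|^2,\ \|\Lambda\|/\lambda_{\min}(\Lambda),\ J_0/\lambda_{\min}(\Lambda)\}$ is known.

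Only $\log\kappa$ will appear in the bounds. For rational data it can be taken polynomial in the bit length, because $J_0$ is obtained by solving a linear system.

Let $X^*$ be the stabilizing solution of the algebraic Riccati equation, and put $H=R+B'X^*B$. The optimal gain is $F^*=-H^{-1}B'X^*A$, with cost $J^*=\mathrm{Tr}\,X^*$. If $F^*\in\mathcal F_\tau$, then $J_\tau=J^*$.

**Problem 1 (Probing-Free Learning Problem).** Control (1) for $T$ steps by deterministic feedback, without resets. Keep $\sum_{k\le T}v_k'\Lambda v_k-TJ_\tau$ small, or return a gain $\hat F$ with $J(\hat F)/J^*$ close to one.

The following lemma says that a gain in $\mathcal F_\tau$ has memory of order $n\tau$, however large its overshoot. Throughout, $\theta=1+1/(4n\tau)$.

**Lemma 1.** Let $M\in\mathbb R^{n\times n}$ satisfy $\rho(M)\le1-1/\tau$. Suppose $\det(I-zM)f(z)$ is a matrix polynomial of degree at most $n$. Then
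$$\|f\|_{2,\theta}\le2\|f\|_2,\qquad \|f\|_{\infty,\theta}\le2\|f\|_\infty\le10\sqrt{n\tau}\,\|f\|_2 .$$
In particular, $\sum_{j\ge t}|f_j|^2\le4\theta^{-2t}\|f\|_2^2$.

**Proof.** Let $\lambda_i$ be the eigenvalues of $M$, and put $\varphi(z)=\prod_i(z-\bar\lambda_i)/(1-\lambda_iz)$. Then $|\varphi|=1$ on the unit circle, and $f/\varphi$ is analytic on $|z|\ge1$ and bounded at infinity. So the mean square and the supremum of $f/\varphi$ on $|z|=\theta$ are at most those of $f$ on $|z|=1$.

On $|z|=\theta$, each factor of $\varphi$ has modulus at most
$$\frac{\theta-|\lambda_i|}{1-\theta|\lambda_i|}\le1+\frac2{4n-1}.$$
Hence $|\varphi|\le e^{2/3}<2$ there. Finally, Cauchy–Schwarz gives, for any sequence $y$,
$$\|y\|_\infty\le(1-\theta^{-2})^{-1/2}\|y\|_{2,\theta}\le\sqrt{5n\tau}\,\|y\|_{2,\theta}.\tag{2}$$
This proves the remaining inequality. ∎

## 3 Optimization-Based Method

### 3.1 Problem Reformulation

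Fix an even integer $L$. Let $y=(y_0,\dots,y_{L-1})$ be a sequence of matrices with $d$ rows, and set $y_L=0$. Its *defect* is the sequence $D(y)_j=\Theta y_j-y^x_{j+1}$. Define the seminorms
$$q(y)=\|\Lambda^{1/2}y\|_2,\qquad r(y)=\|D(y)\|_2 .$$
A *plan* is such a sequence $\Phi$ with $n$ columns and $\Phi_0^x=I$. It prescribes a response to each disturbance. The matrix $\sum_j\Phi_j\Phi_j'$ plays the role of the primal variable of [1].

Divide time into blocks $I_s=\{2Ls+1,\dots,2L(s+1)\}$, $s\ge0$. Block $s$ receives a plan $\Phi^{(s)}$, and $\Phi^{[i]}$ denotes the plan in force at time $i$. From a starting time $k_0$, the plans are executed by
$$\hat w_k=x_k-\sum_{j=1}^{L-1}\big(\Phi^{[k-j]}_j\big)^x\hat w_{k-j},\qquad u_k=\sum_{j=0}^{L-1}\big(\Phi^{[k-j]}_j\big)^u\hat w_{k-j},\tag{3}$$
with $\hat w_i=0$ for $i<k_0$. This is linear feedback of the measured states, with no external signal.

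**Lemma 2.** For $k\ge k_0$,
$$v_k=\sum_{j=0}^{L-1}\Phi_j^{[k-j]}\hat w_{k-j},\qquad \hat w_{k+1}=w_k+\sum_{j=0}^{L-1}D(\Phi^{[k-j]})_j\,\hat w_{k-j}.$$

**Proof.** The first identity restates (3). Substitute it into $x_{k+1}=\Theta v_k+w_k$ to obtain the second. ∎

### 3.2 Primal-Dual Formulation

As in [1], the data enter through two moment matrices,
$$V_s=\kappa^{-1}I+\sum_{k<2Ls}v_kv_k',\qquad W_s=\sum_{k<2Ls}x_{k+1}v_k'.$$
They determine the least-squares estimate $\hat\Theta_s=W_sV_s^{-1}$. Let $\hat r_s$ be the seminorm $r$ with $\hat\Theta_s$ in place of $\Theta$. For a parameter $\beta\ge1$, define the *width* of a finite or infinite sequence by
$$\omega_s(y)=\sqrt\beta\,\|V_s^{-1/2}y\|_2 .$$
The width is non-increasing in $s$.

**Primal Problem 1.** Minimize $q(\Phi)^2$ over plans $\Phi$, subject to $\hat r_s(\Phi)^2-\omega_s(\Phi)^2\le0$.

The constraint is non-convex. It admits the plans that the data cannot yet refute. Call block $s$ *calibrated* if
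$$\|(\hat\Theta_s-\Theta)V_s^{1/2}\|^2\le\beta/4,\qquad \theta^{L/2}\ge16\max\{1,\|V_s\|^{1/2}\}.\tag{4}$$
The first condition gives
$$|r(y)-\hat r_s(y)|\le\tfrac12\omega_s(y)\quad\text{for all }y.\tag{5}$$

**Lemma 3.** Let block $s$ be calibrated. Let $y$ be an infinite noise-free trajectory, $y_{j+1}^x=\Theta y_j$, that follows a gain in $\mathcal F_\tau$ from time $L/2$ on. Its first $L$ terms $\bar y$ satisfy
$$\omega_s(y)\le2\omega_s(\bar y),\qquad \hat r_s(\bar y)\le\tfrac34\omega_s(\bar y).$$

**Proof.** By Lemma 1, the part of $y$ from time $L$ on has norm at most $2\theta^{-L/2}\|y\|_2\le\|y\|_2/8$. The same holds for $V_s^{-1/2}y$, which gives the first claim. Also
$$r(\bar y)=|y_L^x|\le4\theta^{-L/2}\|\bar y\|_2\le4\theta^{-L/2}\|V_s\|^{1/2}\omega_s(\bar y)\le\tfrac14\omega_s(\bar y).$$
The second claim follows from (5). ∎

The Lagrangian of Primal Problem 1 is $q^2+\mu(\hat r_s^2-\omega_s^2)$. Its convexity is governed by the generalized eigenvalue
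$$\lambda_s=\max\Big\{\frac{\omega_s(\psi)^2-\hat r_s(\psi)^2}{q(\psi)^2}:\ \psi\in(\mathbb R^d)^L,\ \psi\ne0,\ \psi_0^x=0\Big\}.\tag{6}$$

**Proposition 1 (Strong Duality).** Let block $s$ be calibrated. Then $\lambda_s>0$. Primal Problem 1 has zero duality gap, with an optimal multiplier in $[0,1/\lambda_s]$. Every minimizer $\Phi^o$ satisfies
$$q(\Phi^o)^2\le J_\tau,\qquad r(\Phi^o)\le\tfrac32\omega_s(\Phi^o).$$

**Proof.** Apply Lemma 3 to the trajectory that starts at the origin with a nonzero input and then follows $F_0$. This gives $\lambda_s>0$.

For each $F\in\mathcal F_\tau$, Lemma 3 also shows that the truncation of $\Phi^F$ is strictly feasible. Its objective is at most $J(F)$. A minimizer exists by coercivity, and (5) bounds its defect.

A quadratic program with one strictly feasible quadratic constraint has zero duality gap and an optimal multiplier [22, Appendix B]. For $\mu>1/\lambda_s$, adding multiples of a maximizer of (6) to one column of a plan drives the Lagrangian to $-\infty$. ∎

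Primal Problem 1 is thus a generalized trust-region problem in $O(Ldn)$ variables, solvable by a search over one multiplier [23]. We assume that it and the other subproblems below are solved exactly.

### 3.3 PF-PD Algorithm

Given a horizon $T$ and a confidence level $\delta\in(0,1)$, put
$$\ell=\log(e\kappa d\tau T/\delta),\qquad \beta=C_1d\ell,\qquad L=2\lceil C_1n\tau\ell\rceil,$$
$$\bar\omega=\frac1{C_2\sqrt{L\ell}},\qquad s_0=\lceil C_3d^2\ell^3\rceil .$$
The absolute constants $C_0,C_1,C_2,C_3$ are chosen sufficiently large, in this order.

**Algorithm 1 (PF-PD Algorithm, mode $\chi\in\{0,1\}$).**

1. **Initialization.** In blocks $s<s_0$, apply $u_k=F_0x_k$.
2. **Baseline.** Let $\Phi^b$ minimize $q$ over the convex set of plans with $\Phi^u=F_0\Phi^x$ and $\hat r_{s_0}(\Phi)^2+\omega_{s_0}(\Phi)^2\le\bar\omega^2/4$. Start (3) at $k_0=2Ls_0$. Use $\Phi^b$ at time $k_0$ and in blocks $s_0\le s<2s_0$. The input is still $F_0x_k$ in these blocks.
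3. **Repeat** for $s\ge2s_0$:
   - Solve Primal Problem 1 to obtain $\Phi^o$.
   - If $\chi=0$, put $\Phi^+=\Phi^o$.
   - If $\chi=1$, take a maximizer $\psi$ of (6) with $q(\psi)=q(\Phi^o)$. Form $\Phi^+$ by adding $\pm\psi$ to the first column of $\Phi^o$, with the sign chosen so that $\omega_s(\Phi^+)^2\ge\omega_s(\Phi^o)^2+\omega_s(\psi)^2$.
   - Use $\Phi^{(s)}=(1-\alpha_s)\Phi^b+\alpha_s\Phi^+$, where $\alpha_s=\min\{1,\bar\omega/\omega_s(\Phi^+)\}$.
4. **Return** the LQR gain $\hat F$ of $\hat\Theta_{\bar s}$, where $\bar s=\lfloor T/2L\rfloor$, or $F_0$ if that gain does not exist.

**Guard.** If a program is infeasible, or the proposed input would give $|v_k|^2>C_0\ell\kappa$, apply $F_0$ from then on.

Mode 0 aims at small regret. Mode 1 explores more, but still only through its choice of feedback.

## 4 Cost of Learning

**Theorem 1.** Let Assumption 1 hold, and put $\bar J=J_\tau$ in mode 0 and $\bar J=4J_\tau$ in mode 1. With probability at least $1-\delta$, the guard never acts, $v_k'\Lambda v_k\le C_0\ell J_0$ for all $k\le T$, and
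$$\sum_{k=1}^Tv_k'\Lambda v_k\le T\bar J+C\bar Jd\sqrt{n\tau T}\,\ell^2+CJ_0d^2n\tau\,\ell^5.\tag{7}$$
If $\delta\le(\kappa T)^{-4}$, then (7) also holds in expectation.

**Proof.** We analyze the run without the guard, in which an infeasible program returns the plan $(\bar F_0,0,\dots,0)$. We show that with high probability the guard's condition never occurs.

Two Gaussian facts are used. If $y$ is a centered Gaussian vector with $\mathbb E|y|^2=\sigma^2$ and $a$ is fixed, then
$$\mathbb P(|y|^2>4t\sigma^2)\le\sqrt2e^{-t},\qquad \mathbb P(|a+y|\ge\sigma/2)\ge3/32.\tag{8}$$
The first follows from the moment generating function. The second follows from the Paley–Zygmund inequality and symmetry.

For $k\le4Ls_0$ the input is $F_0x_k$, so $\Lambda^{1/2}v_k$ is centered Gaussian with second moment at most $J_0$. If $T\le4Ls_0$, the high-probability claims follow from (8). So assume $T>4Ls_0$, and follow the run to the end of the block containing $T$.

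*Step 1: the good event.* Put $\xi_i=w_{i-1}$, and let $\mathcal G_s$ be the history up to time $2Ls$. For a sequence $K$ of length $L$, let $K*_sa$ be the sequence $k\mapsto\sum_{i\in I_s}K_{k-i}a_i$. With $\|a\|_{I_s}$ the norm of $a$ on $I_s$, Cauchy–Schwarz gives
$$|(K*_sa)_k|\le\|K\|_2\|a\|_{I_s},\qquad \|K*_sa\|_2\le\sqrt L\,\|K\|_2\|a\|_{I_s}.\tag{9}$$
If $K$ is $\mathcal G_s$-measurable, then $K*_s\xi$ is conditionally a centered Gaussian vector with second moment $2L\|K\|_2^2$. Each of its terms has second moment at most $\|K\|_2^2$.

For $s<s_0$, let $\Phi^{(s)}$ denote the truncation of $\Phi^{F_0}$. Write $q_s,r_s,\omega_s$ for the values of $q,r,\omega_s$ at $\Phi^{(s)}$. Each of the following four events has probability at least $1-\delta/4$.

**(E1)** For all $s$,
$$\|(\hat\Theta_s-\Theta)V_s^{1/2}\|^2\le C\big(n+\ell+\log\det(\kappa V_s)\big).$$
Indeed, for a unit vector $p$, [24, Theorem 1] states that with probability at least $1-\delta'$,
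$$\Big|V_s^{-1/2}\sum_{k<2Ls}v_kw_k'p\Big|^2\le\log\det(\kappa V_s)+2\log(1/\delta')\quad\text{for all }s.$$
Apply this on a $\frac12$-net of the unit sphere with at most $5^n$ points. The regularization adds at most $\|\Theta\|/\sqrt\kappa\le1$ to the norm.

**(E2)** For $k\le4Ls_0$, $v_k'\Lambda v_k\le C\ell J_0$. For $s\ge s_0$ and all $k$,
$$\|D(\Phi^{(s)})*_s\xi\|_2\le C\sqrt{L\ell}\,r_s,\qquad |(\Lambda^{1/2}\Phi^{(s)}*_s\xi)_k|\le C\sqrt\ell\,q_s.$$
This is (8) with a union bound over $O(T)$ vectors.

**(E3)** Let $I_s'=\{2Ls+L,\dots,2Ls+2L-1\}$. Consider the restriction to $I_s'$ of $V_s^{-1/2}v$ if $s<s_0$, and of $V_s^{-1/2}\Phi^{(s)}*_s\xi$ if $s\ge2s_0$. Given $\mathcal G_s$, it is Gaussian with total variance at least $L\omega_s^2/\beta$. Let $1_s$ indicate that its norm is at least $\frac12\sqrt{L/\beta}\,\omega_s$. Put $a_s=\min\{1,L\omega_s^2/\beta\}$, and $a_s=0$ for $s_0\le s<2s_0$. The event is
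$$\sum_{s<t}a_s\le C\Big(\ell+\sum_{s<t}a_s1_s\Big)\quad\text{for all }t.$$
By (8), $\exp\sum_{s<t}(\frac3{64}a_s-a_s1_s)$ is a supermartingale, so Ville's inequality applies.

**(E4)** Let $\mathcal S$ be the set of blocks $s\ge2s_0$ with $\alpha_s=1$ and $q_s^2\le\bar J$. Put $z_s=\Lambda^{1/2}\Phi^{(s)}*_s\xi$ for $s\in\mathcal S$, and $z_s=0$ otherwise. The event is
$$\Big\|\sum_sz_s\Big\|_2\le\sqrt{\bar J}\,\big(\sqrt T+C\sqrt{L\ell}\big).$$
Only adjacent $z_s$ overlap, so the squared norm is the sum of the variables $\|z_s\|_2^2+2\langle z_s,z_{s+1}\rangle$. The $s$-th variable is $\mathcal G_{s+2}$-measurable. Given $\mathcal G_s$, it has mean at most $2L\bar J$ and sub-exponential norm at most $CL\bar J$. The martingale Bernstein inequality, applied to even and odd $s$ separately, gives the claim.

Assume (E1)–(E4) from now on. In Steps 2 and 3, $C$ does not depend on $C_1,C_2,C_3$.

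*Step 2: the baseline.* Suppose $v_k'\Lambda v_k\le C_0\ell J_0$ for all $k\le2Lt$. Then $|v_k|^2\le C_0\ell\kappa$, so
$$\|V_t\|\le e^{C\ell},\qquad \log\det(\kappa V_t)\le Cd\ell.\tag{10}$$
By (E1) and the choice of $C_1$, all blocks $s\le t$ are calibrated. By (E2), this applies with $t=2s_0$.

For every $s$,
$$\log\det V_{s+1}-\log\det V_s\ge\log\Big(1+\sum_{k\in I_s'}v_k'V_s^{-1}v_k\Big).\tag{11}$$
For $s<s_0$ the right side is at least $a_s1_s/32$. So (E3) and (10) give $\sum_{s<s_0}a_s\le Cd\ell$.

Widths are non-increasing, so the truncation of $\Phi^{F_0}$ has squared width at most $C\beta d\ell/(Ls_0)$ at block $s_0$. By the choice of $C_3$ this is at most $\bar\omega^2/8$. By Lemma 3, that truncation is feasible for the baseline program. Using (5), we obtain
$$q(\Phi^b)^2\le J_0,\qquad r(\Phi^b)\le\bar\omega,\qquad \omega_s(\Phi^b)\le\bar\omega/2\quad(s\ge s_0).\tag{12}$$

*Step 3: the stage costs.* We use induction on the block $s\ge2s_0$. Suppose the stage bound holds up to time $2Ls$, so that block $s$ is calibrated.

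Since $\lambda_s>0$, a maximizer of (6) satisfies $r(\psi)\le\frac32\omega_s(\psi)$. With Proposition 1, this gives in both modes
$$q(\Phi^+)^2\le\bar J,\qquad r(\Phi^+)\le3\omega_s(\Phi^+).$$
By (12) and the triangle inequality, $\omega_s\ge\bar\omega/2$ whenever $\alpha_s<1$. In all cases,
$$q_s\le2\sqrt{J_0},\qquad \omega_s\le\tfrac32\bar\omega,\qquad r_s\le\min\{4\bar\omega,\ 8\omega_s\}.\tag{13}$$

Write $\hat w_i=\xi_i+\eta_i$ for $i>k_0$, and put $h_t=\|\eta\|_{I_t}$ for $t\ge s_0$. To account for $\hat w_{k_0}=x_{k_0}$, set $h_{s_0-1}=|x_{k_0}|$ and redefine $r_{s_0-1}=r(\Phi^b)$. Lemma 2, (9) and (E2) give, for $s_0\le t\le s$,
$$h_t\le C\sqrt{L\ell}\,(r_{t-1}+r_t)+\sqrt L\,(r_{t-1}h_{t-1}+r_th_t).$$
Since $4\sqrt L\,\bar\omega\le1/3$, it follows that
$$h_t\le\tfrac12h_{t-1}+C\sqrt{L\ell}\,(r_{t-1}+r_t).\tag{14}$$
Therefore $h_t\le2^{-s_0}|x_{k_0}|+C/C_2\le1/4$ for $2s_0-1\le t\le s$.

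For $k\in I_s$, Lemma 2, (9) and (E2) now give
$$|\Lambda^{1/2}v_k|\le(q_{s-1}+q_s)\big(C\sqrt\ell+\tfrac14\big)\le\sqrt{C_0\ell J_0}.$$
Here $C$ is the constant of (E2), and this inequality fixes $C_0$. The induction is complete, and the guard never acts.

*Step 4: the total width.* Let $s\ge2s_0$. On $I_s'$ only the current plan acts, so $v=\Phi^{(s)}*_s(\xi+\eta)$ there. By (9), $\eta$ contributes at most $\frac14\sqrt{L/\beta}\,\omega_s$ to the norm of $V_s^{-1/2}v$. So the right side of (11) is again at least $a_s1_s/32$. By (13), $a_s=L\omega_s^2/\beta$. Hence (E3) and (10) yield
$$\sum_{s\ge2s_0}L\omega_s^2\le Cd^2\ell^2.\tag{15}$$

A block with $\alpha_s<1$ contributes at least $c/\ell$ to this sum. So at most $Cd^2\ell^3$ blocks lie outside $\mathcal S$, counting the first $2s_0$. Also, (13)–(15) give
$$\sum_{s\ge2s_0}h_s^2\le Cd^2\ell^3 .$$

*Step 5: the total cost.* If $s-1$ and $s$ both belong to $\mathcal S$, then on $I_s$
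$$\Lambda^{1/2}v=\sum_tz_t+\sum_{t\in\mathcal S}\Lambda^{1/2}\Phi^{(t)}*_t\eta .$$
By (9), the last sum has squared norm at most $2L\bar J\sum_{t\in\mathcal S}h_t^2\le C\bar JLd^2\ell^3$. With (E4), the total cost of these blocks is at most
$$\bar J\big(\sqrt T+Cd\sqrt{n\tau}\,\ell^2\big)^2 .$$
There are at most $Cd^2\ell^3$ other blocks, and each costs at most $2LC_0\ell J_0$. This proves (7).

*Step 6: the expectation.* Consider the guarded run on an arbitrary outcome. Before the guard acts, each stage costs at most $C_0\ell\kappa^2J_0$. Under $F_0$, the noise-free cost from a state $x$ is at most $J_0|x|^2$. So the cost after the guard acts is at most
$$J_0\Big(\kappa\sqrt{C_0\ell}+\sum_{k<T}|w_k|\Big)^2 .$$
Since $n\le\kappa$, the total cost has root mean square at most $CJ_0\ell\kappa^2T^2$. By Cauchy–Schwarz, the failure event contributes at most $CJ_0\ell$ to the expectation when $\delta\le(\kappa T)^{-4}$. ∎

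## 5 Recovery of a Static Gain

In this section $F^*\in\mathcal F_\tau$. Put $\Phi^*=\Phi^{F^*}$ and
$$\Psi(z)=\Big(\begin{bmatrix}0\\ I\end{bmatrix}+z\Phi^*(z)B\Big)H^{-1/2},\qquad Y=\Lambda^{1/2}\Phi^*,\qquad U=\Lambda^{1/2}\Psi.$$
The input $u=F^*x+H^{-1/2}e$ produces the noise-free trajectory $v=\Phi^*x_0+\Psi e$. Completion of squares gives
$$\|Yx_0+Ue\|_2^2=\|Yx_0\|_2^2+\|e\|_2^2.\tag{16}$$
Let $f^\sim(z)=f(1/z)'$, and let $\Pi$ retain the nonnegative powers of a Laurent series. Then (16) says that $U^\sim U=I$ and $\Pi(U^\sim Y)=0$.

### 5.1 Effect of Modeling Errors

The excess cost of certainty equivalence is known to be quadratic in the model error [8, 9]. The next lemma measures the error in norms for which the constant is absolute.

**Lemma 4.** Let $\hat\Theta=\Theta+\Delta$, and suppose
$$\zeta^2:=n\tau\big(\|\Delta\Phi^*\|_2^2+J^*\|\Delta\Psi\|_\infty^2\big)\le c .$$
Then $\hat\Theta$ is stabilizable, its LQR gain $\hat F$ stabilizes (1), and $J(\hat F)\le(1+C\zeta^2)J^*$.

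**Proof.** Put $G_1=z\Delta\Phi^*$ and $G_2=z\Delta\Psi$. Lemma 1 gives
$$\|G_1\|_{\infty,\theta}\le C\zeta,\quad \|G_2\|_{\infty,\theta}\le\frac{C\zeta}{\sqrt{n\tau J^*}},\quad \|Y\|_{\infty,\theta}\le10\sqrt{n\tau J^*},\quad \|U\|_{\infty,\theta}\le2 .$$
Since $I-z\hat\Theta\bar F^*=(I-G_1)(I-z\Theta\bar F^*)$, the gain $F^*$ stabilizes $\hat\Theta$.

A trajectory of $\hat\Theta$ is a trajectory of $\Theta$ with disturbance $\Delta v$. So the input $u=F^*x+H^{-1/2}e$ applied to $\hat\Theta$ gives $v=\Phi^*(x_0+z\Delta v)+\Psi e$. Solving this equation,
$$\Lambda^{1/2}v=\hat Yx_0+\hat Ue,\qquad \hat Y=Y(I-G_1)^{-1},\qquad \hat U=U+\hat YG_2 .$$

Let $\hat\Phi$ be the response of $\hat F$ on the model $\hat\Theta$, and put $E=H^{1/2}(\hat F-F^*)\hat\Phi^x$. The gain $\hat F$ is optimal for the model among all square-summable inputs. Hence $\Pi\,\hat U^\sim(\hat Y+\hat UE)=0$, that is,
$$E+\Pi(K_1E)=-\Pi K_2,\qquad K_1=\hat U^\sim\hat U-I,\qquad K_2=\hat U^\sim\hat Y-U^\sim Y .$$

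On the annulus $1\le|z|\le\theta$, the bounds above give $\|K_1(z)\|\le C\zeta$ and $|K_2(z)|\le C\zeta|Y(z)|$. The projection $\Pi$ does not increase the mean square on any circle. So the Neumann series for $E$ converges in both $\|\cdot\|_2$ and $\|\cdot\|_{2,\theta}$, and
$$\|E\|_{2,\theta}\le C\zeta\|Y\|_{2,\theta}\le C\zeta\sqrt{J^*}.$$
By (2), $\|G_2E\|_\infty\le C\zeta^2$.

Put $Z=I+z\Delta\hat\Phi$. From $\hat\Phi=\Phi^*Z+\Psi E$ we get $Z=(I-G_1)^{-1}(I+G_2E)$. Thus $Z$ is invertible on the closed unit disk, with $\|Z^{-1}\|_\infty\le2$. Writing $\hat\Theta=[\hat A\ \ \hat B]$, we have
$$I-z(A+B\hat F)=Z\,\big(I-z(\hat A+\hat B\hat F)\big).$$
So $\hat F$ stabilizes the true plant, and its true response is $\hat\Phi Z^{-1}=\Phi^*+\Psi EZ^{-1}$. By (16),
$$J(\hat F)-J^*=\|EZ^{-1}\|_2^2\le C\zeta^2J^*.\qquad∎$$

### 5.2 Sample Complexity of Algorithm 1

**Theorem 2.** Let Assumption 1 hold, let $F^*\in\mathcal F_\tau$, and let $T\ge Cd^2n\tau\ell^4$. In mode 1, with probability at least $1-\delta$, the high-probability conclusions of Theorem 1 hold and the returned gain satisfies
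$$J(\hat F)\le\Big(1+\frac{Cd^2n\tau\ell^2}{T}\Big)J^* .$$

**Proof.** Work on (E1)–(E4). By Step 4, at least $T/(8L)$ blocks $s<\bar s$ belong to $\mathcal S$. By (15), one of them has width $\omega:=\omega_s(\Phi^+)$ with
$$\omega^2\le Cd^2\ell^2/T .$$
Fix this block and put $\Delta=\hat\Theta_{\bar s}-\Theta$. Since $V_{\bar s}\succeq V_s$, condition (4) gives $\|\Delta y\|_2\le\omega_s(y)/2$ for every sequence $y$.

*The eigenvalue $\lambda_s$.* The choice of $\Phi^+$ gives
$$\omega_s(\Phi^o)^2+\lambda_sq(\Phi^o)^2\le\omega^2\le\bar\omega^2 .$$
So $D=D(\Phi^o)$ satisfies $\|D\|_\infty\le\frac32\sqrt L\,\bar\omega\le\frac12$. The sequence $y=\Phi^o(I-zD)^{-1}$ is square summable and satisfies $y^x=I+z\Theta y$. It is therefore a true trajectory with $y_0^x=I$, and its cost is at least $J^*$. Hence $q(\Phi^o)^2\ge J^*/4$ and
$$\lambda_s\le4\omega^2/J^*.\tag{17}$$

*The error along $\Phi^*$.* Let $\bar\Phi$ be the truncation of $\Phi^*$, and put $\Gamma=\bar\Phi-\Phi^o$. Then $\Gamma_0^x=0$ and $q(\Gamma)\le2\sqrt{J^*}$. By Lemma 3,
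$$\hat r_s(\Gamma)\le\tfrac34\omega_s(\bar\Phi)+\omega\le\tfrac34\omega_s(\Gamma)+2\omega .$$
Applying (6) to each column and using (17),
$$\omega_s(\Gamma)\le\hat r_s(\Gamma)+\sqrt{\lambda_s}\,q(\Gamma)\le\tfrac34\omega_s(\Gamma)+6\omega .$$
Thus $\omega_s(\bar\Phi)\le25\omega$, and Lemma 3 gives $\|\Delta\Phi^*\|_2\le25\omega$.

*The error along $\Psi$.* Let $e$ be supported on $[0,L/2)$, and put $y=\Psi e$. Then $y_0^x=0$, and (16) gives $q(\bar y)\le\|e\|_2$. Lemma 3 and (6) give $\frac7{16}\omega_s(\bar y)^2\le\lambda_s\|e\|_2^2$, and so
$$\omega_s(y)\le4\sqrt{\lambda_s}\,\|e\|_2 .$$
By Lemma 1 and (4), the part of $y$ from time $(i+1)L/2$ on has width at most $2\cdot16^{-i}\omega_s(y)$.

Now cut an arbitrary square-summable $e$ into consecutive pieces of length $L/2$. Young's convolution inequality over the pieces gives $\omega_s(\Psi e)\le C\sqrt{\lambda_s}\|e\|_2$. With (17), this means $J^*\|\Delta\Psi\|_\infty^2\le C\omega^2$.

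Lemma 4 therefore applies with $\zeta^2\le Cn\tau\omega^2$. ∎

**Remark 1.** The output can be computed by the data-based updates of [1], with discount factor one. With $V=V_{\bar s}$ and $W=W_{\bar s}$, these are
$$VPV-(\bar FW)'P(\bar FW)=V\Lambda V,\qquad F\leftarrow-P_{22}^{-1}P_{12}' .$$
They form policy iteration for $\hat\Theta_{\bar s}$, which converges to $\hat F$ from any gain that stabilizes this model [25]. On the event above, $F_0$ is such a gain, because Step 2 and Lemmas 1 and 3 give $\|\Delta\Phi^{F_0}\|_\infty\le5\sqrt{n\tau}\,\bar\omega<1$.

## 6 Lower Bounds

The next theorem applies to every algorithm. The algorithm may be randomized, may inject probing noise, and may know the family from which the plant is drawn.

**Theorem 3.** Let $m\ge2$, $n\tau\ge16$ and $T\ge(d\tau)^C$. For each statement below there is a finite family of plants that share $Q,R,\Sigma,F_0$ and $J^*$, satisfy Assumption 1 with $\kappa\le(d\tau)^C$, and have $F^*\in\mathcal F_\tau$ and $J_0\le2J^*$.

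1. For every algorithm, some plant in the family has
$$\mathbb E\sum_{k=1}^Tv_k'\Lambda v_k-TJ^*\ge cJ^*m\sqrt{n\tau T}.$$
2. Suppose an algorithm has expected total cost at most $TJ^*$ on every plant in the family, and then returns a gain $\hat F$. For some plant, with probability at least $1/6$,
$$J(\hat F)\ge\Big(1+\frac{cm^2n\tau}T\Big)J^* .$$

**Proof.** The family and the argument are given in Appendix A. ∎

Up to logarithms, the leading terms of Theorems 1 and 2 exceed these bounds only by the factors $d/m$ and $(d/m)^2$.

## 7 Conclusion

Given a gain with time constant $\tau$, and an optimal gain with the same property, the relative cost of learning the stochastic LQR controller is governed by the dimensions, by $\tau$, and by an additive term proportional to the initial cost. Norms and condition numbers contribute only logarithms. One trajectory and deterministic feedback suffice, and no stage cost exceeds the average cost of the initial gain by more than a logarithmic factor.

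We have not closed the factor $d/m$ for plants with few inputs, and we have not shown that the additive term is optimal. The algorithm also needs $\Sigma$ and $\tau$ to be known.

## Appendix A. Proof of Theorem 3

We build a closed loop with memory of order $n\tau$ and apply Assouad's method to the signs of $B$, in the spirit of [9]. We work before whitening the noise. The symbol $K$ denotes bounds of the form $(d\tau)^C$.

### A.1 The Family

Put $a=1-1/\tau$ and $\varphi(z)=(z-a)/(1-az)$. The Laguerre functions
$$l_i(z)=\frac{\sqrt{1-a^2}}{1-az}\,\varphi(z)^{i-1},\qquad i=1,\dots,n,$$
are orthonormal. The relation $(1-az)l_{i+1}=(z-a)l_i$ shows that $l(z)=(I-zM)^{-1}g$, where $M$ is triangular with diagonal entries $a$. Orthonormality means $\sum_jM^jgg'(M')^j=I$. Lemma 1 then gives $\|M^j\|\le2\theta^{-j}$.

Let $t=(1,\dots,1)'/\sqrt n$ and $\Omega=n(2\tau-1)\ge n\tau$. The function
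$$f=t'l=\frac{1-\varphi^n}{\sqrt\Omega\,(1-z)}$$
has $\|f\|_2=1$ and $|f(e^{i\vartheta})|^2\le\pi^2/(\Omega\vartheta^2)$. At least half its energy therefore lies on the arc $|\vartheta|\le2\pi/\Omega$. By Cauchy–Schwarz, the mean of $|f|^4$ on the circle is at least $\Omega/8$. By Parseval's identity, the autocovariances $\gamma_j=\sum_if_if_{i+j}$ satisfy
$$\sum_{j\ge1}\gamma_j^2\ge\tfrac12(\Omega/8-1)\ge\Omega/32 .$$

For $\varrho\ge0$ define
$$\Sigma=gg'+\varrho I,\qquad X=\sum_j(M')^j(tt'+\varrho I)M^j,\qquad S=\sum_jM^j\Sigma(M')^j,$$
and put $p=M'Xg$ and $\nu=p'Sp$. At $\varrho=0$ we have $\mathrm{Tr}(X\Sigma)=1$ and $p'M^jg=\gamma_{j+1}$, so $\nu=\sum_{j\ge1}\gamma_j^2$. The bound on $\|M^j\|$ lets us fix $\varrho=(n\tau)^{-C}$ such that
$$1\le\mathrm{Tr}(X\Sigma)\le2,\qquad \nu\ge n\tau/64,\qquad \|X\|,\ \|S\|,\ \nu\le K .$$

For $\sigma>0$, let $b$ range over the vectors $\sigma(1,\pm1,\dots,\pm1)'\in\mathbb R^m$. Set
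$$A=M+m\sigma^2gp',\qquad B=gb',\qquad R=I,\qquad Q=tt'+\varrho I-m\sigma^2pp' .$$
The gain $F^*=-bp'$ satisfies
$$A+BF^*=M,\qquad F^*+B'XM=0,\qquad X=Q+(F^*)'F^*+M'XM .$$

Below, $\sigma$ decreases as a power of $T$. So $T\ge(d\tau)^C$ makes $\sigma$ smaller than any required inverse polynomial in $d\tau$. In particular $Q\succeq\varrho I/2$. Hence $F^*$ is optimal, $F^*\in\mathcal F_\tau$, and $J^*=\mathrm{Tr}(X\Sigma)\in[1,2]$.

Let $F_0$ have first row $-m\sigma p'$ and all other rows zero. Then $A+BF_0=M$ for every $b$, and
$$J_0=J^*+(m^2-m)\sigma^2\nu\le2J^* .$$
After whitening, Assumption 1 holds with $\kappa\le K$.

Let $b^{(i)}$ be $b$ with coordinate $i\ge2$ reversed. Since $g'\Sigma^{-1}g\le1$, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_{b^{(i)}})\le2\sigma^2\,\mathbb E_b\sum_ku_{k,i}^2.\tag{18}$$

### A.2 Proof of Statement 1

We may assume that all expected costs are finite. Put $N=\sqrt{T\nu}$ and $\sigma^2=1/(10N)$. Define
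$$y_k=p'x_k,\qquad e_k=u_k+by_k,\qquad \mathcal R_i(b)=\mathbb E_b\sum_{k\le T}e_{k,i}^2,\qquad \mathcal R(b)=\sum_i\mathcal R_i(b).$$
Then $x_{k+1}=Mx_k+Be_k+w_k$. Completion of squares and $H\succeq I$ show that the expected regret is at least
$$\mathcal R(b)-\mathbb E_b\,x_{T+1}'Xx_{T+1}\ge\mathcal R(b)-K-K\sigma^2\mathcal R(b)\ge\tfrac12\mathcal R(b)-K .$$
It therefore suffices to rule out that $\mathcal R(b)\le10^{-3}mN$ for all $b$. Suppose this bound holds.

Split $y=y^w+y^e$ into the parts driven by $w$ and by $e$, with norms taken over $k\le T$. The variable $\|y^w\|_2^2$ has mean in $[T\nu-K,T\nu]$ and variance at most $KT$. Also $\|y^e\|_2\le K\sigma\|e\|_2$. By the Chebyshev and Markov inequalities, for every $b$,
$$\mathbb E_b\|y\|_2^2\le2T\nu,\qquad \mathbb P_b\big(\|y\|_2^2\ge T\nu/4\big)\ge0.9 .$$

By averaging, there are $b$ and $i\ge2$ with
$$\mathcal R_i(b)+\mathcal R_i(b^{(i)})\le0.004N.\tag{19}$$
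For this pair, (18) is at most $4\sigma^2(0.004N+2\sigma^2T\nu)\le1/8$. By Pinsker's inequality, the two laws are within $1/4$ in total variation.

So under one of the two plants, say $b$, the event $b_i\sum_ku_{k,i}y_k\ge0$ has probability at least $3/8$. On this event $\sum_ke_{k,i}^2\ge\sigma^2\|y\|_2^2$. Hence
$$\mathcal R_i(b)\ge\tfrac14\cdot\sigma^2T\nu/4=N/160,$$
which contradicts (19). Since $N\ge\sqrt{n\tau T}/8$ and $J^*\le2$, Statement 1 follows.

### A.3 Proof of Statement 2

Put $\sigma^2=m/(32TJ^*)$, and draw $b$ uniformly. The cost budget gives $\mathbb E_b\sum_k|u_k|^2\le TJ^*$. So the average of (18) over $i\ge2$ is at most $1/8$.

Let $\hat F_i$ be row $i$ of $\hat F$, and call $i\ge2$ *wrong* if $b_i\hat F_iSp\ge0$. By the Pinsker and Jensen inequalities, the expected fraction of wrong indices is at least $3/8$. So for some $b$, with probability at least $1/6$, at least $(m-1)/4\ge m/8$ indices are wrong.

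Put $G=\hat F-F^*$. Each wrong row satisfies $G_iSG_i'\ge\sigma^2\nu$. On this event, therefore,
$$\mathrm{Tr}(GSG')\ge m\sigma^2\nu/8 .$$

If $\hat F$ is not stabilizing, its cost is infinite. Otherwise let $\hat S\succeq\varrho I$ be its stationary state covariance. Then $J(\hat F)-J^*\ge\mathrm{Tr}(G\hat SG')$.

If $\|G\|\ge1$, this trace is at least $\varrho\ge m\sigma^2\nu$. If $\|G\|<1$, the closed loop differs from $M$ by at most $\sigma\sqrt m$ in norm. Then $\|\hat S-S\|\le K\sigma$, and so $\hat S\succeq S/2$ because $S\succeq I$. In both cases
$$J(\hat F)-J^*\ge\frac{m\sigma^2\nu}{16}\ge\frac{cm^2n\tau}{T}J^*.\qquad∎$$
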